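# Tracking Large Classes of Experts with log log n Copies of the Base Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster that competes with a class of experts can be turned into one that competes with switching sequences of experts by running several copies of it, started at different times. György, Linder, and Lugosi showed that, over $n$ rounds, $O(g\log n)$ simultaneous copies suffice if the regret may grow by a factor of order $\log n/\log(g+1)$. We give a randomized method that attains a bound of the same order, in expectation on every individual sequence, and never holds more than $6g+\log_2\log_2 n+O(1)$ copies. The expected number of copies in each round is $O(g)$. For bounded exp-concave losses and a base algorithm with logarithmic regret, we also determine what a black-box method can achieve with $M$ copies. The optimal regret against a single switch is $n^{2^{-M}}$ up to logarithmic factors, and it is $\Theta(\log^2 n/\log M)$ for $M$ between about $2\log_2\log_2 n$ and $n$. In particular, $\lceil\log_2\log_2 2n\rceil$ copies give regret $O(\log^2 n)$ per segment, and this number is asymptotically the smallest that allows polylogarithmic regret. Deterministic methods need $\Omega(\log n/\log\log n)$ copies.

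## I. Introduction

In sequential prediction, a forecaster makes a decision in each of $n$ rounds and then observes an outcome that determines its loss. No statistical model is assumed for the outcomes. The forecaster is judged by its regret, the amount by which its total loss exceeds that of the best member of a class $\mathcal E$ of experts. An account of the theory is given in [2].

If the data change over time, it is natural to compare the forecaster with a *meta expert*, which divides the rounds into $C+1$ segments and follows one member of $\mathcal E$ in each. The resulting excess loss is the *tracking regret* [3]. It is controlled by the *adaptive regret* [7], which is the regret on an arbitrary interval of rounds. For a small class one can keep a weight for every expert. A large class, such as the class of tree sources or a convex set of parameters, is usually accessible only through a special algorithm $\mathcal A$ that competes with a single expert.

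The transition diagram methods of [4], [5] start a copy of $\mathcal A$ in every round and mix the predictions. This multiplies time and memory by $n$. Pruning rules that keep $O(\log n)$ copies were found in [6], [7]. György, Linder, and Lugosi [1] placed these rules in a family with a parameter $g$. Their main theorem shows that, with $O(g\log n)$ copies, one segment of the meta expert costs as much as $O(1+\log n/\log(g+1))$ restarts of $\mathcal A$.

This trade-off has since been refined. The number of copies was reduced to $O(g\log n/\log(g+1))$ in [8]. Better mixing rules for $O(\log n)$ copies were given in [9] for the logarithmic loss and in [10], [11] for bounded convex losses. In online convex optimization the copies can share gradient evaluations and projections [12], but they must still be stored. To our knowledge, the strongest result with substantially fewer copies is that of Lu and Hazan [13]. It uses $O(\epsilon^{-1}\log\log n)$ copies, but for exp-concave losses its regret bound grows as $n^\epsilon$.

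We show that a doubly logarithmic number of copies suffices for the regret order of [1]. Table I compares the results.

**Table I.** Exp-concave losses, base regret $O(\log n)$, and $1\le g\le n$. Logarithms are to base 2. For unbounded losses our method may need one more copy.

| Method | Largest number of copies | Regret per segment |
|---|---|---|
| [7], [9] | $O(\log n)$ | $O(\log^2 n)$ |
| [1] | $O(g\log n)$ | $O(\log^2 n/\log(g+1))$ |
| [8] | $O(g\log n/\log(g+1))$ | $O(\log^2 n/\log(g+1))$ |
| [13] | $O(\epsilon^{-1}\log\log n)$ | $O(\epsilon^{-1}n^{\epsilon}\log n)$ |
| Theorem 1(a) | any $M\ge1$ | $O(n^{2^{-M}}\log^2 n)$, expected |
| Theorem 1(b) | $6g+1+\lceil\log\log n\rceil$ | $O(\log^2 n/\log(g+1))$, expected |

We also prove lower bounds for all methods that use $\mathcal A$ as a black box and feed it the rounds as they occur. They show that the exponent $2^{-M}$ is exact, and that the last row of the table is optimal up to a constant factor when $g\ge\log\log n$. For deterministic methods the exponent is at least $1/(M+1)$, so randomization is necessary.

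Our guarantees differ from those of [1] in three respects. They hold in expectation, for sequences that do not depend on the forecaster's random choices. The forecaster must know a regret bound for $\mathcal A$. Finally, if this bound grows faster than logarithmically, matching the dependence of [1] on $C$ may require tuning a parameter to $C$.

The algorithm runs one *incumbent* copy of $\mathcal A$ and occasionally starts a *challenger* with a random lifetime. The incumbent is restarted once a challenger has gained enough to pay for the restart. Several ingredients have precedents:

- Random tests at many time scales are used for nonstationary stochastic problems in [14], [15].
- Paying for a restart with the gains of interval subroutines is used for adversarial bandits in [16], where every dyadic interval has a subroutine.
- Mixtures that strongly favor one default predictor appear in [17].
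- Our candidate lifetimes are adapted from [6], [8].

The new step is to make the probability of starting a challenger fall doubly exponentially with the number already scheduled. A crowded state reacts slowly to a change, but it is so rare that the expected delay keeps the same order. The repeated squaring behind this resembles that in balanced allocations [18].

Section II gives the setting. Section III presents the algorithm and its regret bounds. The lower bounds are proved in Section IV, and Section V contains examples.

## II. Preliminaries

Throughout, $\log$ is the base-2 logarithm, $n\ge4$, and $[s,s')=\{s,\dots,s'-1\}$.

### A. Prediction with expert advice

Let $\mathcal D$ be a convex decision space, $\mathcal Y$ an outcome space, and $\ell:\mathcal D\times\mathcal Y\to\mathbb R$ a loss function. In round $t$, expert $i\in\mathcal E$ gives advice $f_{i,t}\in\mathcal D$, the forecaster chooses $\hat p_t\in\mathcal D$, and the outcome $y_t$ is revealed. The advice and outcomes are arbitrary but fixed in advance. The losses of the forecaster and of expert $i$ on $[s,s')$ are denoted by $\widehat L(s,s')$ and $L_i(s,s')$.

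We use the loss function only through the following property. There are $\eta>0$ and $\sigma\ge0$ such that, for all $y$, all decisions $p_k$, and all probability vectors $(q_k)$,
$$
\ell\Big(\sum_k q_kp_k,\,y\Big)\le-\frac1\eta\ln\sum_k q_ke^{-\eta\ell(p_k,y)}+\sigma. \tag{1}
$$
If $\ell$ is $\eta$-exp-concave, meaning that $e^{-\eta\ell(\cdot,y)}$ is concave, then (1) holds with $\sigma=0$. If $\ell$ is convex in its first argument and takes values in $[0,1]$, then Hoeffding's lemma gives (1) for every $\eta$, with $\sigma=\eta/8$. These are the two cases treated in [1].

Let $\mathcal A$ be a deterministic prediction algorithm. A copy of $\mathcal A$ started in round $s$ predicts $f_{\mathcal A,t}(s)$ in round $t$ and has loss $L_{\mathcal A}(s,s')$ on $[s,s')$. We assume that numbers $r,\delta\ge0$ are known such that, for all $i\in\mathcal E$ and $1\le s\le t<s'\le n+1$,
$$
L_{\mathcal A}(s,s')-L_i(s,s')\le r+\delta(s'-s), \tag{2}
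$$
$$
\ell(f_{\mathcal A,t}(s),y_t)-\ell(f_{i,t},y_t)\le r. \tag{3}
$$
All upper bounds will be expressed in terms of
$$
\theta=r+\frac{\ln(n+1)}{\eta}.
$$

These conditions cover the setting of [1]. There, the regret of $\mathcal A$ over $m$ rounds is at most $\rho_{\mathcal E}(m)$, where $\rho_{\mathcal E}$ is nondecreasing and concave and $\rho_{\mathcal E}(0)=0$. Then (2) holds with $r=\rho_{\mathcal E}(n)$ and $\delta=0$. For any $x>0$, it also holds with
$$
r=\rho_{\mathcal E}(x),\qquad \delta=\rho_{\mathcal E}(x)/x. \tag{4}
$$
For losses in $[0,1]$, condition (3) holds as soon as $r\ge1$.

For an unbounded exp-concave loss, (3) can be enforced by replacing $f_{\mathcal A,t}(s)$ with
$$
\tfrac{n}{n+1}f_{\mathcal A,t}(s)+\tfrac1{n+1}f_{\mathcal A,t}(t).
$$
This needs one additional fresh copy of $\mathcal A$, shared by all the others. By (1), the new loss exceeds that of $f_{\mathcal A,t}(s)$ by at most $1/(\eta n)$, and that of $f_{\mathcal A,t}(t)$ by at most $\ln(n+1)/\eta$. Hence, if $\mathcal A$ satisfies (2), the modified algorithm satisfies both (2) and (3) with $r$ replaced by
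$$
r+\delta+\ln(n+1)/\eta. \tag{5}
$$

### B. The tracking problem

A meta expert $(T,a)$ with $C$ switches consists of times $1=t_0<t_1<\dots<t_C<t_{C+1}=n+1$ and experts $a=(i_0,\dots,i_C)$. Its loss is $L_n(T,a)=\sum_{c=0}^CL_{i_c}(t_c,t_{c+1})$. We write $\widehat L_n=\widehat L(1,n+1)$.

For an integer $g\ge1$, put
$$
k_C=(C+1)\left(\frac{\log\frac{n}{C+1}}{\log(g+1)}+2\right).
$$
With a constant learning parameter $\eta$, Theorems 1 and 2 of [1] give a deterministic forecaster that uses $O(g\log n)$ copies and satisfies
$$
\widehat L_n-L_n(T,a)\le O\!\left(k_C\,\rho_{\mathcal E}\Big(\frac n{k_C}\Big)+\frac{k_C\ln n}{\eta}\right)+\sigma n. \tag{6}
$$
Its adaptive regret obeys the same bound with $C=0$.

We will bound $\mathbb E\widehat L(s,s')-L_i(s,s')$ for every fixed interval and expert. The maximum over intervals is thus outside the expectation. For tracking this distinction does not matter, because the losses of the meta experts are not random. Summing over segments therefore bounds the expected regret against the best meta expert.

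## III. A tracking algorithm with few copies

### A. A general tracking algorithm

The algorithm takes a *schedule* as input. A schedule consists of a partition of the rounds into $F$ intervals, called *frames*, and a family of *selected* intervals, at most one of which begins in any round. The schedule does not depend on the data. The algorithm divides each frame further into *epochs*, which do depend on the data.

**Algorithm 1.** For $t=1,\dots,n$:

1. If $t$ is the first round of a frame, or a challenger won in round $t-1$, begin a new epoch. Discard all copies and start a new copy of $\mathcal A$, the *incumbent*, with weight $n+1$.
2. If a selected interval begins at $t$, start a new copy of $\mathcal A$, a *challenger*, with weight $1$. Subtract $1$ from the incumbent's weight.
3. Let $\hat p_t$ be the weighted average of the predictions of the current copies.
4. Observe $y_t$. Multiply each challenger's weight by $e^{\eta\Delta}$, where $\Delta$ is the incumbent's loss in this round minus the challenger's. A challenger *wins* if its weight is now at least $e^{\eta\theta}$.
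5. Discard each challenger whose interval ends with round $t$, and add its weight to the incumbent's.

The first lemma shows, in particular, that a win pays for the restart it causes.

**Lemma 1.** Let $[s,u)$ be contained in an epoch whose first round is $\tau$, and let $i\in\mathcal E$.

(i) $\widehat L(s,u)\le\sum_{t=s}^{u-1}\ell(f_{\mathcal A,t}(\tau),y_t)+2\theta+\sigma(u-s)$.

(ii) $\widehat L(\tau,u)-L_i(\tau,u)\le\theta+(\sigma+\delta)(u-\tau)$.

(iii) If a challenger wins in round $u-1$, then $\widehat L(\tau,u)-L_i(\tau,u)\le(\sigma+\delta)(u-\tau)$.

*Proof.* Let $W_\tau=n+1$. For each round $t$ of the epoch, let $W_{t+1}$ be the total weight at the end of that round. Steps 2 and 5 preserve the total weight, so (1) gives
$$
\ell(\hat p_t,y_t)-\ell(f_{\mathcal A,t}(\tau),y_t)\le\sigma+\frac1\eta\ln\frac{W_t}{W_{t+1}}.
$$
Summing over $t$, we obtain
$$
\widehat L(s,u)-\sum_{t=s}^{u-1}\ell(f_{\mathcal A,t}(\tau),y_t)\le\sigma(u-s)+\frac1\eta\ln\frac{W_s}{W_u}. \tag{7}
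$$

At most $n$ challengers are started, so the incumbent's weight is always at least $1$, and $W_u\ge1$. No challenger of this epoch has won before round $s$. Each of the $n+1$ initial units of weight has therefore grown to at most $e^{\eta\theta}$, and $W_s\le(n+1)e^{\eta\theta}\le e^{2\eta\theta}$. This proves (i).

For (ii), apply (7) with $s=\tau$ and add (2). For (iii), do the same using $W_u\ge e^{\eta\theta}=(n+1)e^{\eta r}$. ∎

It remains to control the epoch that is in progress when an interval begins. Fix $[s,s')$ and $i\in\mathcal E$. Let $\tau$ be the first round of the epoch containing $s$, and let $[s,s'')$ be the part of $[s,s')$ in the frame containing $s$. Define
$$
Z(u)=\sum_{t=s}^{u-1}\big(\ell(f_{\mathcal A,t}(\tau),y_t)-\ell(f_{i,t},y_t)-\delta\big),\qquad s\le u\le s''.
$$
In this definition the copy started at $\tau$ is continued to the end of $[s,s'')$, whether or not the algorithm discards it.

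Put $u_0=s$. Let $u_k$ be the least $u\in(u_{k-1},s'']$ with $Z(u)\ge Z(u_{k-1})+2\theta$, for as long as such a $u$ exists. This defines disjoint intervals
$$
U_k=[u_{k-1},u_k),\qquad k=1,\dots,\kappa,
$$
where $\kappa$ may be zero. Call $U_k$ *covered* if it is contained in a selected interval that begins at or after $s$. Let $X$ be the index of the first covered $U_k$, with $X=\kappa+1$ if there is none.

**Lemma 2.** For every schedule,
$$
\widehat L(s,s')-L_i(s,s')\le(3X+F+2)\,\theta+(\sigma+\delta)(s'-s).
$$

*Proof.* By (3), each increment of $Z$ is at most $r\le\theta$. Thus $Z(u_k)\le Z(u_{k-1})+3\theta$. Moreover, $Z(u_k)$ is the largest value of $Z$ on $\{s,\dots,u_k\}$. Hence $Z(u)\le3\theta k$ for $u\le u_k$, and $Z(u)\le3\theta(\kappa+1)$ for all $u\le s''$.

Let $[s,u)$ be the part of $[s,s')$ in the epoch containing $s$. We claim that $Z(u)\le3\theta X$. This has just been shown if $X=\kappa+1$. Otherwise, some selected interval containing $U_X$ begins in a round $v$ with $s\le v\le u_{X-1}$. Suppose that $u>u_X$. Then the challenger started at $v$ runs throughout $[v,u_X)$. By (2), its total advantage over the incumbent is
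$$
\sum_{t=v}^{u_X-1}\ell(f_{\mathcal A,t}(\tau),y_t)-L_{\mathcal A}(v,u_X)\ \ge\ Z(u_X)-Z(v)-r\ \ge\ 2\theta-r\ \ge\ \theta .
$$
It therefore wins by round $u_X-1$, contradicting $u>u_X$. So $u\le u_X$, and the claim follows.

By Lemma 1(i), the regret on $[s,u)$ is at most $(3X+2)\theta+(\sigma+\delta)(u-s)$. Every later epoch that meets $[s,s')$ begins inside it. If such an epoch ends with a win inside $[s,s')$, apply Lemma 1(iii). Each frame contains at most one other such epoch, and to it we apply Lemma 1(ii). Adding these bounds proves the lemma. ∎

### B. The random schedule

By Lemma 2, we need a schedule whose selected intervals overlap little but quickly cover one of the $U_k$.

Fix an integer $g\ge1$, and let $H=\lceil\log n/\log(g+1)\rceil$. For $0\le h\le H$, divide $\{1,\dots,(g+1)^H\}$ into consecutive *$h$-blocks* of length $(g+1)^h$. We select intervals from the following family of *candidates*.

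- A candidate of level $0$ is a single round.
- A candidate of level $h\ge1$ is the union of the last $k$ of the $(h-1)$-blocks in some $h$-block, where $2\le k\le g+1$. Its *head* is the first of these $k$ blocks, and its *tail* is the union of the others.

Heads and tails are again candidates. The candidates thus form a binary tree, and any two are nested or disjoint. For each $h\ge1$, a round lies in at most $g$ candidates of level $h$, and in the head of at most one of them.

The schedule has an integer parameter $M\ge1$ and three nonincreasing sequences of parameters:
$$
\pi_0,\dots,\pi_H\in(0,1],\qquad \epsilon_0,\dots,\epsilon_{M-1}\in(0,1],\qquad \lambda_0,\dots,\lambda_M\ge0,
$$
where $\lambda_0\ge1>\lambda_M$. The frames are the maximal candidates of length at most $\lambda_0$, and $F$ counts those that meet $\{1,\dots,n\}$.

Attach independent uniform variables $V_J\in[0,1]$ to the candidates $J$. Let $D_t$ be the number of selected candidates that begin before $t$ and contain $t$. In round $t$, examine the candidates that begin at $t$, from longest to shortest, and stop when one is selected. An examined candidate $J$ of level $h$ is selected if and only if
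$$
|J|\le\lambda_{D_t+1}\quad\text{and}\quad V_J\le\epsilon_{D_t}\pi_h. \tag{8}
$$
When $J$ is examined, $D_t$ equals the number of selected candidates that strictly contain $J$.

A selected interval counts toward $D_t$ until it ends, even if its challenger was discarded at a restart. This keeps the schedule independent of the data.

### C. The number of copies

Let $D_t^+\ge D_t$ be the number of selected candidates containing $t$. Algorithm 1 holds at most $1+D_t^+$ copies in round $t$. Let $\mu$ be any number with
$$
\mu\ge\pi_0+g\sum_{h=1}^H\pi_h.
$$

**Lemma 3.** For every $t$, we have $D_t^+\le M-1$ and $\mathbb ED_t^+\le\mu$. Moreover,
$$
\mathbb P(D_t^+\ge j)\le\frac{\mu^j}{j!}\,\epsilon_0\epsilon_1\cdots\epsilon_{j-1},\qquad 0\le j\le M-1. \tag{9}
$$

*Proof.* At most one candidate is selected in each round, and none is selected when $D_t=M-1$, because $\lambda_M<1$. This gives the first claim.

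Write $\pi(J)=\pi_h$ for a candidate $J$ of level $h$. Then $J$ is selected with probability at most $\pi(J)$, and $\sum_{J\ni t}\pi(J)\le\mu$. This gives the second claim.

If $D_t^+\ge j$, let $J_1\supset\dots\supset J_j$ be the $j$ longest selected candidates containing $t$. By (8), $V_{J_k}\le\epsilon_{k-1}\pi(J_k)$ for each $k$. For a fixed chain, these inequalities hold with probability $\prod_k\epsilon_{k-1}\pi(J_k)$. The sum of $\prod_k\pi(J_k)$ over all $j$-element sets of candidates containing $t$ is at most $\mu^j/j!$. The union bound gives (9). ∎

Only $O(n)$ candidates begin in $\{1,\dots,n\}$, so the schedule can be generated online in $O(n)$ operations. Apart from running the copies, Algorithm 1 needs $O(1)$ operations per copy and round, and it stores $O(M)$ weights and endpoints.

### D. Regret bounds

For $0\le j<M$, consider the largest number of candidates longer than $\lambda_{j+1}$ that are contained in one candidate of length at most $\lambda_j$. Let $\nu_j$ be the minimum of this number and $n$, with $\nu_j=0$ if $\lambda_j<1$.

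**Lemma 4.** If $0\le h\le H$ and $s'-s\le(g+1)^h$, then
$$
\mathbb EX\le h+1+\mathbb E\left[\sum_{j=0}^{D_s}\nu_j+\frac1{\epsilon_{D_s}\pi_h}\right].
$$

*Proof.* Condition on the variables $V_J$ of all candidates that begin before $s$. This fixes $\tau$, and hence $U_1,\dots,U_\kappa$. It also fixes the selected candidates $B_1\supset\dots\supset B_{D_s}$ that begin before $s$ and contain $s$. Let $B_0$ be the frame containing $s$. By (8) and the definition of frames, $|B_j|\le\lambda_j$ for $0\le j\le D_s$.

Let $J_k$ be the smallest candidate containing $U_k$. Either $J_k=U_k$ is a single round, or $U_k$ contains both the last round of the head of $J_k$ and the first round of its tail. Since the $U_k$ are disjoint, the $J_k$ are distinct. We remove three groups of indices.

First, remove $k$ if the level of $J_k$ exceeds $h$. In that case $U_k$ crosses a boundary between $h$-blocks. The interval $[s,s')$ crosses at most one such boundary, so at most one index is removed.

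Second, remove any remaining $k$ for which $J_k$ begins before $s$. Such a candidate has level between $1$ and $h$, and its head contains $s$. There is at most one for each level, so at most $h$ indices are removed.

Third, for each remaining $k$, let $j(k)$ be the number of the sets $B_1,\dots,B_{D_s}$ that contain $J_k$. Then $J_k\subseteq B_{j(k)}$. This also holds when $j(k)=0$, because $B_0$ is a candidate containing $U_k$. Remove $k$ if $|J_k|>\lambda_{j(k)+1}$. For each $j\le D_s$, at most $\nu_j$ indices with $j(k)=j$ are removed.

Now suppose that $k$ has not been removed and that
$$
V_{J_k}\le\epsilon_{D_s}\pi_h. \tag{10}
$$
If a selected candidate strictly containing $J_k$ begins at or after $s$, then $U_k$ is covered. Otherwise $J_k$ is examined in its first round $t$, and $D_t=j(k)\le D_s$. Since the parameter sequences are nonincreasing, both conditions of (8) hold. Then $J_k$ is selected, and again $U_k$ is covered.

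The surviving $J_k$ are distinct and begin at or after $s$. The events (10) are therefore conditionally independent, each with probability $\epsilon_{D_s}\pi_h$. It follows that $X$ is stochastically dominated by the number of removed indices plus a geometric variable with mean $1/(\epsilon_{D_s}\pi_h)$. Taking expectations completes the proof. ∎

We now choose the parameters so that the product in (9) cancels the factor $1/\epsilon_{D_s}$ in Lemma 4. This gives the main result.

**Theorem 1.** Assume (1)–(3). In each of the following cases there is a random schedule for which Algorithm 1 satisfies
$$
\mathbb E\widehat L(s,s')-L_i(s,s')\le\Lambda\,\theta+(\sigma+\delta)(s'-s)
$$
for every sequence, every $1\le s<s'\le n+1$, and every $i\in\mathcal E$.

(a) For any integer $M\ge1$,
$$
\Lambda=12\,(2n)^{2^{-M}}\big(\lceil\log n\rceil+3\big).
$$
The algorithm never holds more than $M$ copies, and the expected number in each round is at most $2$.

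(b) For any integer $g\ge1$,
$$
\Lambda=10\left(\left\lceil\frac{\log n}{\log(g+1)}\right\rceil+1\right).
$$
The algorithm never holds more than $6g+1+\lceil\log\log n\rceil$ copies, and the expected number in each round is at most $g+1$.

(c) For any integer $g\ge1$,
$$
\Lambda=10\left(\left\lceil\frac{\log(s'-s)}{\log(g+1)}\right\rceil+1\right).
$$
The algorithm never holds more than $O(g\log\log n)$ copies.

*Proof.* By Lemma 2, it suffices to show that $3\,\mathbb EX+F+2\le\Lambda$. The claims about the number of copies follow from Lemma 3 and the values of $M$ and $\mu$ below.

For (a), take $g=1$ and $\pi_h=1/(H+1)$, so that we may use $\mu=1$. Put
$$
K=(2n)^{2^{-M}},\qquad \epsilon_j=K^{-2^j},\qquad \lambda_j=nK^{-2^j}.
$$
Then $\lambda_0=n/K\ge1$ and $\lambda_M=1/2$. The candidates are the dyadic intervals. Frames have length greater than $\lambda_0/2$, so $F\le2K+1$. Counting dyadic subintervals gives $\nu_j\le2\lambda_j/\lambda_{j+1}=2/\epsilon_j$.

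Since $\epsilon_0\cdots\epsilon_{j-1}=K\epsilon_j$, inequality (9) gives $\mathbb P(D_s\ge j)\le K\epsilon_j/j!$. Lemma 4 with $h=H$ now yields
$$
\mathbb EX\le H+1+\sum_{j=0}^{M-1}\frac{K\epsilon_j}{j!}\cdot\frac{2+(H+1)}{\epsilon_j}\le H+1+eK(H+3).
$$
As $K\ge1$, we obtain
$$
3\,\mathbb EX+F+2\le K\big((3+3e)H+8+9e\big)\le12K(H+3).
$$

For (b), take $\pi_h=1/(H+1)$ and $\mu=g$. For (c), take $\pi_h=1/(h+1)$ and $\mu=1+g\ln(H+1)$. In both cases put
$$
j_0=\lceil6\mu\rceil,\qquad M=j_0+1+\lceil\log\log n\rceil,\qquad
\epsilon_j=\begin{cases}1,&j<j_0,\\ 2^{-2^{\,j-j_0}},&j\ge j_0.\end{cases}
$$
Let $\lambda_j=(g+1)^H$ for $j<M$, and let $\lambda_M=0$. Then $F=1$ and $\nu_j=0$ for $j<M-1$. Also, $\nu_{M-1}\le n$ and $\epsilon_{M-1}\le1/n$.

For $j\ge j_0$, we have $\epsilon_0\cdots\epsilon_{j-1}=2\epsilon_j$ and $\mu^j/j!\le(e\mu/j)^j\le2^{-j}$. Hence $\mathbb P(D_s\ge j)\le2^{1-j}\epsilon_j$. Since $j_0\ge6$,
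$$
\mathbb E\frac1{\epsilon_{D_s}}\le1+\sum_{j\ge6}2^{1-j}=\frac{17}{16},\qquad
\mathbb E\sum_{j=0}^{D_s}\nu_j\le n\,\mathbb P(D_s\ge M-1)\le\frac1{32}.
$$
Apply Lemma 4 with $h=H$ in case (b), and with $h=\lceil\log(s'-s)/\log(g+1)\rceil$ in case (c). In both cases $1/\pi_h=h+1$, so
$$
3\,\mathbb EX+F+2\le\frac{99}{16}(h+1)+\frac{99}{32}\le10(h+1).\qquad∎
$$

We next state the tracking bound under the assumptions of [1].

**Corollary 1.** Let $\ell$ be $\eta$-exp-concave, or convex with values in $[0,1]$. Let $\mathcal A$ have a regret bound $\rho_{\mathcal E}$ as in Section II-A. For any integer $g\ge1$ and any $x\ge1/2$, there is a forecaster that never holds more than $O(g\log\log n)$ copies and satisfies
$$
\mathbb E\widehat L_n-L_n(T,a)\le O\!\left(k_C\,\rho_{\mathcal E}(x)+\frac{k_C\ln n}{\eta}\right)+\frac nx\,\rho_{\mathcal E}(x)+\sigma n
$$
for every $C$ and every meta expert with $C$ switches. The implied constants are absolute.

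*Proof.* Start from (4), where $\delta\le2\rho_{\mathcal E}(x)$. In the exp-concave case, enlarge $r$ as in (5). In the bounded convex case, add $1$ to $r$. Here we may assume $\eta\le8$, since otherwise $\sigma n\ge n$ and the claim is trivial. In both cases $\theta=O(\rho_{\mathcal E}(x)+\eta^{-1}\ln n)$.

Apply Theorem 1(c) to each segment of the meta expert. By concavity of the logarithm, the values of $\Lambda$ sum to at most $10k_C$. ∎

*Remarks.* (i) Since $k_C\le2n$, the choice $x=n/k_C$ is allowed, and it gives (6) in expectation. If $\rho_{\mathcal E}(n)=O(\eta^{-1}\ln n)$, the single choice $x=n$ gives (6) for all $C$ at once.

(ii) With $M=\lceil\log\log2n\rceil$, Theorem 1(a) has $K\le2$ and $\Lambda=O(\log n)$. The expected total number of steps of $\mathcal A$ is at most $2n$.

(iii) For exp-concave losses and logarithmic base regret, the horizon need not be known. Run the algorithm of Remark (ii), with $\delta=0$, on consecutive periods of lengths $4,8,16,\dots$. By Lemma 1(ii) and (iii), the regret on an initial part of a period is at most $F\theta\le5\theta$. An interval within $\{1,\dots,n\}$ meets $O(\log n)$ periods, and Theorem 1 is needed only for the first. Its expected regret is thus $O(\log^2n)$.

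(iv) We do not match every bound known for $O(\log n)$ copies. The bound of [9] is smaller when $\rho_{\mathcal E}(n)=o(\log n)$, and that of [11] is smaller by a factor of order $\sqrt{\log n}$ when the base regret is of order $\sqrt n$.

## IV. Lower bounds

### A. Black-box reductions

A *reduction* knows $n$, the loss function, and a regret bound for $\mathcal A$. It observes the outcomes, but it has access to the experts only through copies of $\mathcal A$. We identify a copy with its *state*, the set $S$ of past rounds that it has processed.

Before round $t$, the reduction chooses a collection $\mathcal S_t$ of states to hold. Each must be one of the following:

- the empty set;
- a member of $\mathcal S_{t-1}$;
- a set $S\cup\{t-1\}$ with $S\in\mathcal S_{t-1}$, which counts as one *update*.

The reduction sees the prediction of each held state for round $t$, chooses any $\hat p_t\in\mathcal D$, and observes $y_t$. It *uses $M$ copies* if $|\mathcal S_t|\le M$ always.

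Copies may thus be started, paused, duplicated, and discarded adaptively. The reduction's own memory and computation are unrestricted. Old rounds cannot be fed to a copy later. Algorithm 1 and the methods of [1], [7], [8], [13] are reductions in this sense. Backward induction on time shows that
$$
S\in\mathcal S_t,\quad u\le t,\quad S\cap[1,u)\ne\emptyset\quad\Longrightarrow\quad S\cap[1,u)\in\mathcal S_u. \tag{11}
$$

### B. A hard family of sequences

Let $\mathcal D=\mathcal Y$ be the product of two closed unit discs in $\mathbb C$, and let $\ell(p,y)=\|p-y\|^2/8$. This loss takes values in $[0,1]$ and is $1/2$-exp-concave. There are two experts, numbered $0$ and $1$. Fix $\rho$ with $3\le\rho\le\sqrt n$.

The base algorithm $\mathcal A$ treats the two coordinates separately, using the loss $|p-y|^2$ in each. It predicts $0$ in a coordinate until its regret there against some expert exceeds $\rho$. From the next round on, that coordinate is *awake* and runs a fresh exponentially weighted average forecaster with parameter $1/8$.

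The loss $|p-y|^2$ is $1/8$-exp-concave on the disc, so this forecaster has regret at most $8\ln2$ [2]. The regret before waking is at most $\rho+1$. On every sequence, the regret of $\mathcal A$ under $\ell$ is therefore at most $2(\rho+1+8\ln2)/8\le\rho$.

For a given reduction, let $R$ be the supremum of its expected regret over all fixed sequences of advice and outcomes and all meta experts with at most one switch. We bound $R$ by averaging over random sequences.

For $\gamma\in[0,1]$ and $\omega\in\{-1,1\}$, put
$$
\chi(\gamma,\omega)=\gamma+\mathrm i\,\omega\sqrt{\gamma(1-\gamma)}.
$$
If $\zeta$ is uniform on the unit circle and $\omega$ is an independent uniform sign, then $z=\zeta\chi(\gamma,\omega)$ satisfies
$$
|z|^2=\gamma,\qquad|z-\zeta|^2=1-\gamma,\qquad\mathbb Ez=0,\qquad\mathbb E[\zeta\mid z]=z. \tag{12}
$$
The last identity is clear for $\gamma=0$. For $\gamma>0$, it holds because $z$ is independent of $\omega$ and $\zeta=z\,\overline{\chi(\gamma,\omega)}/\gamma$.

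Let $\xi_t,\zeta_t$ be uniform on the unit circle and let $\omega_t,\omega_t'$ be uniform signs, all independent. An *instance* is specified by $\beta\in[0,1]$, a time $s$, and numbers $\gamma_s,\dots,\gamma_n\in[0,1]$. Its outcomes and advice are
$$
y_t=(\xi_t,\zeta_t),\qquad f_{0,t}=(x_t,0),\qquad f_{1,t}=(x_t,z_t),
$$
where
$$
x_t=\xi_t\chi(\beta,\omega_t),\qquad
z_t=\begin{cases}-\zeta_t,&t<s,\\ \zeta_t\chi(\gamma_t,\omega'_t),&t\ge s.\end{cases}
$$
For fixed $\beta$, the *null run* is the run of the reduction on the instance with $s=n+1$. Call a state $S$ *revealing* for $(s,(\gamma_t))$ if
$$
\sum_{t\in S,\ t\ge s}\gamma_t-3\,|S\cap[1,s)|>\rho. \tag{13}
$$

**Lemma 5.** Fix $\beta\in[0,1]$.

(i) If $Y$ is the number of rounds in which the null run holds no state with $\beta|S|>\rho$, then $8R\ge\beta\,\mathbb EY$.

(ii) For every $(s,(\gamma_t))$,
$$
8R\ge\mathbb P(\text{the null run never holds a revealing state})\sum_{t=s}^n\gamma_t.
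$$

(iii) $8R\ge\rho$.

*Proof.* By (12), a state $S$ is awake in the first coordinate exactly when $\beta|S|>\rho$. It is awake in the second exactly when some initial part of $S$ is revealing.

Consider the meta expert that follows expert $0$ before round $s$ and expert $1$ from then on. Let $p_t^*$ be its prediction. Let $\mathcal G_t$ be generated by the reduction's random bits and all variables of rounds before $t$. The collection $\mathcal S_t$ is determined by $\mathcal G_t$. No state is awake in the second coordinate before round $s$, so $\hat p_t$ is always determined by $\mathcal G_t$ and $p_t^*$. By (12), $\mathbb E[y_t\mid\mathcal G_t,p_t^*]=p_t^*$. Hence
$$
8R\ge\sum_{t=1}^n\mathbb E\big(\|\hat p_t-y_t\|^2-\|p_t^*-y_t\|^2\big)=\sum_{t=1}^n\mathbb E\|\hat p_t-p_t^*\|^2. \tag{14}
$$

If no held state is awake in the first coordinate, then $\hat p_t$ is conditionally independent of $x_t$ given $\mathcal G_t$. By (12), the conditional expectation of $\|\hat p_t-p_t^*\|^2$ is then at least $\beta$. Applying (14) to the null run proves (i).

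Similarly, a round $t\ge s$ in which no held state is awake in the second coordinate contributes at least $\gamma_t$. Couple the run on the given instance with the null run, using the same random bits and the same $\xi_t,\zeta_t,\omega_t,\omega_t'$. Suppose the null run never holds a revealing state. By (11), none of its states has a revealing initial part. By induction on $t$, the two runs then hold the same states and see the same predictions, and no second coordinate ever wakes. This proves (ii).

For (iii), take $s=1$ and $\gamma_t=\rho/n$. No state satisfies (13), so (ii) gives $8R\ge\rho$. ∎

### C. Regret lower bounds

**Theorem 2.** Let $3\le\rho\le\sqrt n$, let $M\ge1$ be an integer, and put $c=10^{-3}$. For the loss and base algorithm above, the following hold.

(a) Every reduction that uses $M$ copies has $R\ge c\rho\,(n/\rho)^{2^{-M}}$.

(b) Every reduction that makes at most $Mn$ updates in expectation on each sequence has $R\ge c\rho\log n/\log(2M)$.

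(c) Every deterministic reduction that uses $M$ copies has $R\ge c\rho\,(n/\rho)^{1/(M+1)}$.

*Proof.* Let $n_0$ be the largest power of two not exceeding $n$. Let $K$ be the smallest power of two with $K\ge8R/\rho$. By Lemma 5(iii), $1\le K\le16R/\rho$.

We first describe a step shared by (a) and (c). Let $(m_j)$ be a finite decreasing sequence of powers of two between $\rho$ and $n_0$. Divide $\{1,\dots,n_0\}$ into consecutive *$j$-windows* of length $m_j$. Call a $j$-window $W$ *loaded* if, in every round of $W$, the null run holds at least $j$ states that each have at least $m_j$ elements before $W$.

Associate with $W$ the instance with $s=\min W$, with $\gamma_t=\rho/(3m_{j+1})$ on $W$, and with $\gamma_t=0$ afterwards. For this instance,
$$
\sum_{t\ge s}\gamma_t=\frac{\rho\,m_j}{3m_{j+1}}. \tag{15}
$$

*Claim.* If $W$ is loaded and the null run ever holds a state $S$ that is revealing for this instance, then $W$ contains a loaded $(j+1)$-window.

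By (13), $S$ has more than $3m_{j+1}$ elements in $W$ and fewer than $m_j$ elements before $W$. Let $v$ be the $m_{j+1}$-th element of $S\cap W$, and let $v'$ be the last. Then $v'-v>2m_{j+1}$, so $(v,v']$ contains a $(j+1)$-window $W'$.

For each $t\in W'$, the state $S\cap[1,t)$ is held in round $t$, by (11). It has at least $m_{j+1}$ elements before $W'$. It has fewer than $m_j$ elements before $W$, so it differs from the $j$ states that make $W$ loaded. Those states also have at least $m_{j+1}$ elements before $W'$. Thus $W'$ is loaded, which proves the claim.

*Part (a).* Put
$$
m_j=2^{j+1}(32K)^{-2^{j-1}}n_0,\qquad j=1,\dots,M+1.
$$
These are decreasing powers of two, with $m_1=n_0/(8K)$ and $m_{j+1}=2^{-j}m_j^2/n_0$. Suppose that $m_{M+1}\ge\rho$. Set $\beta=\rho/(3m_1)$, and let $N_j$ be the expected number of loaded $j$-windows.

By Lemma 5(i), the expected number of rounds without a state of size greater than $3m_1$ is at most $K\rho/\beta=3n_0/8$. The expected number of $1$-windows in which such a state is held is therefore at least $5n_0/(8m_1)=5K$. Each of these windows has a predecessor, and the state has more than $m_1$ elements before that predecessor. By (11), the predecessor is loaded. Hence $N_1\ge5K$.

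Now let $j\le M$. By Lemma 5(ii) and (15), the probability that the null run holds no revealing state for a given $j$-window is at most $3Km_{j+1}/m_j$. Summing over the $n_0/m_j$ windows and using the claim gives
$$
N_{j+1}\ge N_j-\frac{3Kn_0m_{j+1}}{m_j^2}=N_j-3K\,2^{-j}.
$$
Thus $N_{M+1}\ge2K>0$. This is impossible, because a loaded $(M+1)$-window requires $M+1$ copies.

It follows that $m_{M+1}<\rho$, and so $(32K)^{2^M}>n/\rho$. Since $R\ge K\rho/16$, part (a) holds with the constant $1/512$.

*Part (b).* Put $Q=8M$ and $k=\lfloor\log n/(4\log Q)\rfloor$. We show that $8R\ge k\rho/6$, for which we may assume $k\ge1$.

Let $\beta=0$, $P=\lceil k\rho\rceil$, and $b_j=PQ^j$ for $j=1,\dots,k$. Since $P\le2k\sqrt n$ and $8k\le Q^k$, we have $4b_k\le\sqrt n\,Q^{2k}\le n$. In particular, $b_1+\dots+b_k\le2b_k\le n/2$.

For each $s\le\lceil n/2\rceil$, define an instance with $k$ consecutive phases starting at $s$. Phase $j$ has $b_j$ rounds, in which $\gamma_t=\rho/(3b_j)$. After the last phase, $\gamma_t=0$. Each phase contributes $\rho/3$ to $\sum_t\gamma_t$.

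The *root* of a state with at least $P$ elements is the set of its first $P$ elements. For a root $A$, let $N(A)$ be the number of distinct states with root $A$ held during the null run. Then $\sum_AN(A)$ is at most the number of updates.

Suppose the null run holds a state $S$ that is revealing for $s$. By (13), $S$ has fewer than $k\rho/9<P$ elements before $s$. Any $P$ rounds contribute at most $\rho/3$ to the sum in (13). So $S$ has a root $A$, and $v=\max A\ge s$.

The elements of $S$ after $v$ contribute more than $2\rho/3$. Hence $v$ lies in some phase $j<k$, and the elements of $S$ in later phases contribute more than $\rho/3$. There must be more than $b_{j+1}$ of these elements. By (11), each gives a distinct held state with root $A$, so $N(A)>Qb_j$. Therefore
$$
1\le v-s+1\le b_1+\dots+b_j\le2b_j<\frac{2N(A)}Q.
$$

Each root $A$ thus accounts for at most $2N(A)/Q$ values of $s$. The expected number of values of $s$ for which a revealing state is held is at most $2Mn/Q=n/4$. For some $s\le\lceil n/2\rceil$, the probability of holding one is therefore at most $1/2$. Lemma 5(ii) gives $8R\ge k\rho/6$.

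Combining this with Lemma 5(iii) and $\log Q\le3\log(2M)$, we obtain
$$
8R\ge\frac{(k+1)\rho}{7}\ge\frac{\rho\log n}{84\log(2M)},
$$
which proves (b).

*Part (c).* Here we use fixed outcomes. Set the first coordinate of all advice and outcomes to $0$, and set $\omega_t'=1$. In the null run every copy predicts $0$, so $\hat p_t$ is determined by $\zeta_1,\dots,\zeta_{t-1}$. Choose $\zeta_t\in\{-1,1\}$ recursively, at distance at least $1$ from the second coordinate of $\hat p_t$.

If this run holds no revealing state for an instance, the reduction makes the same predictions on that instance. Comparing with the meta expert that switches at $s$ then gives $8R\ge\sum_{t\ge s}\gamma_t$.

Put $m_j=n_0(4K)^{-j}$ for $j=0,\dots,M+1$, and suppose that $m_{M+1}\ge\rho$. The sum (15) equals $4K\rho/3>8R$, so a revealing state is held for every $j$-window with $j\le M$. The single $0$-window is trivially loaded. Applying the claim $M+1$ times produces a loaded $(M+1)$-window, which is impossible. Hence $(4K)^{M+1}>n/(2\rho)$, and (c) holds with the constant $1/128$. ∎

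The two theorems determine the trade-off between copies and regret. Let $R^*(M)$ be the smallest expected regret against one switch that a reduction using $M$ copies can guarantee, over all $1/2$-exp-concave losses with values in $[0,1]$ and all base algorithms with regret at most $\rho$.

**Corollary 2.** Let $\max\{3,\ln n\}\le\rho\le\sqrt n$. There are absolute constants $c_1,c_2>0$ such that, for all $M\ge1$,
$$
c_1\,\rho\,(n/\rho)^{2^{-M}}\le R^*(M)\le c_2\,\rho\,n^{2^{-M}}\log n.
$$
Moreover, for $2\lceil\log\log n\rceil+14\le M\le n$,
$$
c_1\,\frac{\rho\log n}{\log M}\le R^*(M)\le c_2\,\frac{\rho\log n}{\log M}.
$$

*Proof.* The lower bounds are Theorem 2(a) and (b), since $M$ copies allow at most $Mn$ updates. For the upper bounds, take $r=\rho$ and $\delta=\sigma=0$, so that $\theta=O(\rho)$. Apply Theorem 1(a), and then Theorem 1(b) with $g=\lfloor(M-1-\lceil\log\log n\rceil)/6\rfloor\ge M/12$. ∎

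In particular, for $\rho=\Theta(\log n)$, polylogarithmic regret requires
$$
M\ge\log\log n-\log\log\log n-O(1),
$$
while $M=\lceil\log\log2n\rceil$ suffices. By Theorem 2(c), a deterministic reduction requires $M=\Omega(\log n/\log\log n)$.

It was asked in [1] whether the optimal tracking rate can be attained with linear complexity for large classes. Theorem 2(b) gives a negative answer for the reductions considered here: regret $O(\log n)$ requires $n^{1+\Omega(1)}$ updates. The theorem does not apply to methods that use the structure of $\mathcal E$ or replay old rounds.

## V. Examples

**Example 1 (Piecewise stationary binary sources).** Consider the logarithmic loss, for which $\eta=1$ and $\sigma=0$. The Krichevsky–Trofimov estimator [19] has regret at most $\frac12\ln n+\ln2$ against memoryless sources [20]. It gives each symbol probability at least $1/(2n)$. Thus (2) and (3) hold with $r=\ln(2n)$ and $\delta=0$.

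Theorem 1(a) gives expected regret $O((C+1)\log^2n)$ on every binary sequence, for all $C$ at once. The expected running time is $O(n)$, and at most $\lceil\log\log2n\rceil$ estimators are stored. For $n\le2^{63}$, this is at most six. In a coding application, the encoder and decoder share the random schedule.

The saving matters more when each copy is large. Context tree weighting [20] has regret $O(k\log n)$ against binary tree sources with at most $k$ leaves and a given maximal depth. Its predictions are convex combinations of Krichevsky–Trofimov estimates, so (2) and (3) hold with $r=O(k\log n)$ and $\delta=0$. For a given $k$, we obtain expected regret $O((C+1)k\log^2n)$ with $\lceil\log\log2n\rceil$ context trees in memory. The methods of [1], [9] keep on the order of $\log n$ trees for a bound of this order.

**Example 2 (Online exp-concave optimization).** Let $\mathcal E=\mathcal D\subset\mathbb R^d$ be compact and convex, with diameter $B$. Let the outcomes be $\eta$-exp-concave functions on $\mathcal D$ whose gradients have norm at most $G$, and let $\ell(p,y)=y(p)$. The online Newton step algorithm has regret $O((\eta^{-1}+GB)\,d\log n)$ [21], and its regret in one round is at most $GB$.

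With $\lceil\log\log2n\rceil$ copies, Theorem 1(a) gives expected regret
$$
O\big((\eta^{-1}+GB)\,d\log^2n\big)
$$
on every interval. This is the order obtained in [7] with $O(\log n)$ copies. The deterministic method of [13] also uses a doubly logarithmic number of copies, but its bound grows as a power of the interval length.

## VI. Conclusion

We gave a randomized reduction from tracking to prediction with a fixed expert. It attains the regret order of [1] in expectation and replaces the factor $\log n$ in the number of stored copies by $\log\log n$. For bounded exp-concave losses and logarithmic base regret, the best regret against one switch with $M$ copies is $n^{2^{-M}}$ up to logarithmic factors. For $M$ between about $2\log\log n$ and $n$, it is determined up to a constant factor.

Two questions remain open. One is to close the logarithmic gap for small $M$. The other is whether, for an arbitrary concave $\rho_{\mathcal E}$, the bound (6) can be attained for all $C$ simultaneously with $O(g\log\log n)$ copies.
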